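\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Iapp}{\mathcal I_{app}}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bZ}{\boldsymbol Z}

\title{Identifying Rectangular Signals at the Detection Boundary
in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identification of a block signal of unknown length and location
among $n$ Gaussian observations, and of a rectangular signal in a
$d$-dimensional array of $N$ observations. Kou showed that a block of length
$o(n^{1-\kappa})$ can be identified as soon as it is detectable, in time
$O(n\log n)$ and with any precision $\delta_n\gg\sqrt{\log\log n/\log n}$.
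Under the same condition on the signal strength, and in every dimension, we
remove the restriction on the size and attain the minimax precision, which
replaces the square root above by $1/\log n$. We also show that almost all of
the data can be left unread. For rectangles of volume at most $N^{1-\kappa}$
with a side of length at least $\log N$, our procedure stops after
$O(N\log\log N/\log N)$ operations with probability tending to one. It has no
tuning parameter and never takes more than linear time. For this class we
determine the number of observations that an adaptive algorithm must read,
including the constant: it is $(d/\kappa+o(1))N\log\log N/\log N$.
\end{abstract}

\section{Introduction}

Locating a stretch of elevated mean in a long noisy sequence is a basic task in
the analysis of copy number variation, and its multivariate version arises in
imaging and disease surveillance. Detection asks whether such a block exists,
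and identification asks for its support. For detection, the scale-dependent
penalty of \cite{DS} gives the sharp boundary, and sparse collections of
intervals or rectangles reduce the computation to nearly linear time
\cite{ADH,W,CW,RW,SA}. The identification boundary was found in \cite{JCL} for
blocks of length $n^{o(1)}$. Kou \cite{Kou} extended it to blocks $I^*$ with
$|I^*|\ll n^{1-\kappa}$. The main theorem there states that if the height $\mu$
satisfies
\[
\mu\sqrt{|I^*|}\ge\sqrt{2\log(en/|I^*|)}+b_n,\qquad b_n\to\infty,
\]
then a penalized scan recovers $I^*$ in time $O(n\log n)$, with any relative
precision $\delta_n\gg\sqrt{\log\log n/\log n}$. A similar theorem is given for
rectangles, with time $O(N\log^dN)$.

We keep this condition on $\mu$ unchanged and strengthen the theorem in three
ways. First, signals of all sizes are covered. Second, the precision becomes
$1/(\mu^2|I^*|)$, which is minimax. Third, and this is the main point, the
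running time becomes sublinear unless the signal is extremely short or extremely
large. Reading a fixed fraction $1/q$ of the data divides $\mu^2|I^*|$ by $q$,
so one might expect a signal on the boundary to require nearly all observations.
With adaptive reading it does not. Write $L=\log(eN/|I^*|)$. We show that, for
$q$ up to any power of $L$, the first-order boundary for algorithms that read
$N/q$ entries is
\begin{equation}\label{eq:frontier}
\mu^2|I^*|=\max\{2L,\;2dq\log L\}.
\end{equation}
The first term is the known boundary for full data. The second is new, and we
prove both that it suffices and that it is necessary. Thus a fraction
$d\log L/L$ of the data does as well as all of it.

Several earlier results are related. Localization with error $1/\mu^2$ is
classical for strong signals; see \cite{Bru} for segments. Verzelen et al.\
\cite{VFLR} obtain it in a general univariate change-point model in time
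$O(n\log n)$, when the energy exceeds a sufficiently large multiple of the
detection threshold. Bonnerjee et al.\ \cite{BKM} localize rectangles under
spatial dependence in about linear time, under a condition that implies
$\mu^2|I^*|\gg N/|I^*|$. Intelligent sampling \cite{LBM} runs in sublinear time,
but the change-points must already be detectable in a fixed subsample.
Optimistic search \cite{KLHMB} makes few evaluations of the CUSUM statistic,
which presupposes the cumulative sums. The idea of discarding unpromising
locations in rounds comes from adaptive sensing \cite{HCN,TC} and from bandit
algorithms \cite{KKS}. In those models one may measure the same location again,
or more precisely. Here each location has one observation, and the signal is
only barely identifiable from all of them. To our knowledge, neither sublinear
identification at the sharp boundary nor the second term of \eqref{eq:frontier}
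was known.

Section \ref{sec:uni} presents the procedure and the main theorem for sequences,
and Section \ref{sec:multi} treats rectangles. Section \ref{sec:budget} fixes
the number of observations read and proves \eqref{eq:frontier}. Section
\ref{sec:disc} discusses extensions and limitations. All proofs are in the
Appendix.

We close with some notation. We write $a_n\ll b_n$ for $a_n=o(b_n)$, $P_0$ for
the law of pure noise, and $\bar\Phi$ for the standard normal tail. The
dimension $d$ is fixed, $n\ge3$, and $c,C$ are positive constants that may
change from line to line. The data are stored in random access memory. Reading
one entry counts as one operation, as does a comparison, an arithmetic operation
or the evaluation of an elementary function. Ties are broken by a fixed rule.

\section{Block signal identification in sublinear time}\label{sec:uni}

We observe
\begin{equation}\label{eq:model}
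Y_x=\mu\mathbf 1_{I^*}(x)+Z_x,\qquad x\in\{1,\dots,n\}^d,
\end{equation}
where the $Z_x$ are independent standard normal variables. The height $\mu\ge0$
and the support $I^*$ are unknown and may depend on $n$. Put $N=n^d$. In this
section $d=1$ and $I^*$ is an integer interval $(u,u']$ with $0\le u<u'\le n$.
We keep the letters $d$ and $N$ so that the formulas carry over to Section
\ref{sec:multi}. For nonempty sets $I,J$ define
\[
\rho(I,J)=\frac{|I\cap J|}{\sqrt{|I||J|}},\qquad D=1-\rho,\qquad
L(I)=\log\frac{eN}{|I|},
\]
\[
\bY(I)=\frac{\sum_{x\in I}Y_x}{\sqrt{|I|}},\qquad X(I)=\bY(I)-\sqrt{2L(I)},
\]
and let $D(\emptyset,J)=1$. We abbreviate $L=L(I^*)$ and
$\theta=\mu\sqrt{|I^*|}$, and write $h$ for the length of $I^*$. The condition
on the signal in \cite{Kou} reads
\begin{equation}\label{eq:signal}
\theta\ge\sqrt{2L}+b_n,\qquad b_n\to\infty.
\end{equation}
It is the detection boundary \cite{DS,CW}. We use the notion of consistency of
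\cite{Kou}.

\begin{defn}
A procedure with output $\hat I$ has \emph{level} $\alpha\in(0,1)$ if
$P_0(\hat I\ne\emptyset)\le\alpha$. It is \emph{consistent with precision}
$\delta_n\to0$ if, in addition, $P(D(\hat I,I^*)>\delta_n)\to0$ under the
signal.
\end{defn}

\paragraph{The approximation set.}
The following is a variant of the constructions in \cite{W,RW}. A \emph{type} is
an integer $0\le k\le\log_2n$. Put $v_k=2^k$ and $L_k=\log(eN/v_k)$. The
\emph{cells} of type $k$ and their \emph{windows} are
\[
Q=(j2^k,(j+1)2^k],\qquad Q^+=(j2^k,(j+3)2^k]\cap(0,n],\qquad 0\le j2^k<n.
\]
Let $M_k$ be the number of these cells. For a power of two $g$, let
$\mathcal C(Q,g)$ consist of the intervals in $Q^+$ of length at least $2^k$
whose endpoints are multiples of $\max(1,2^k/g)$ or equal to $n$. Let $G_k$ be
the least power of two with $G_k\ge80dL_k$, and set
\[
\Iapp=\bigcup_k\ \bigcup_{Q\text{ of type }k}\mathcal C(Q,G_k).
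\]
We will evaluate $X$ only on a small part of this set. Fix a constant
$\gamma\ge2$, depending only on $\alpha$ and $d$, such that
$P_0(\max_{\Iapp}X>\gamma)\le\alpha$ for all $n$. Lemma \ref{lem:null} provides
one.

\paragraph{Screening.}
This step has an integer period $1\le q\le\sqrt n$ and a resolution $g$, a power
of two with $g\ge4(d+3)$. Put
\[
\omega=\log(eq),\qquad q_1=q,\qquad q_2=\lceil q/\omega\rceil,
\]
\[
\pi_{1,k}=\frac1{\omega^2L_k^d\log^2(eL_k)},\qquad
\pi_{2,k}=\frac1{q^2L_k^{3d+1}}.
\]
Let $S_r$ be the set of multiples of $r$. For $B=(u,u']$ let
$B_{(r)}=(r\lceil u/r\rceil,r\lfloor u'/r\rfloor]$. The \emph{$r$-score} of a
cell $Q$ is
\[
\max_{B\in\mathcal C(Q,g)}\bY(B_{(r)}\cap S_r),
\]
with $\max\emptyset=-\infty$. Call $k$ \emph{active} if $2^k\ge g(q-1)$ and
$v_k\le N/q^2$. For each active type we perform three rounds.
\begin{enumerate}
\item Compute the $q_1$-scores of all cells and keep the best
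$\lceil\pi_{1,k}M_k\rceil+5^d$.
\item Compute the $q_2$-scores of the kept cells and keep the best
$\lceil\pi_{2,k}M_k\rceil+5^d$.
\item For each remaining cell $Q$, read $Q^+$ in full and evaluate $X$ on
$\mathcal C(Q,G_k)$.
\end{enumerate}
If there are fewer cells than a quota allows, all are kept. Screening returns
the evaluated interval with the largest value of $X$, if there is one.

\paragraph{Refinement.}
This is a local CUSUM step of a standard kind; compare \cite{VFLR}. Given an
interval $B$, delete $\lfloor|B|/10\rfloor$ points from each end. The
\emph{core} $K=(a,a']$ is a longest interval of the form $(j2^r,(j+1)2^r]$ in
what remains. Let $\hat\mu$ be the average of $Y$ over $K$. The refinement of
$B$ is $(\hat u,\hat u']$, where $\hat u$ and $\hat u'$ maximize, respectively,
\begin{equation}\label{eq:refine}
\sum_{t<s\le a}(Y_s-\hat\mu/2),\qquad \sum_{a'<s\le t}(Y_s-\hat\mu/2)
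\end{equation}
over $t\in[a-6|K|,a]\cap[0,n]$ and over $t\in[a',a'+6|K|]\cap[0,n]$.

\paragraph{The procedure $\mathcal P_n$.}
Let $g$ be the least power of two with $g\ge4(d+3)$, and define
\[
\mathcal N(B)=\{I\in\Iapp:\rho(I,B)\ge1/(4L(B))\}.
\]
Let $q$ run in decreasing order through the powers of two that are at most
$\min(\log N,\sqrt n)$. At stage $q$, screen with period $q$ and call the result
$B$.
\begin{itemize}
\item If $q\ge2$ and $B$ exists, let $B'$ maximize $X$ on $\mathcal N(B)$. If
$X(B')>\gamma$, $L(B')\ge\log\log N$, and $B'$ maximizes $X$ on
$\mathcal N(B')$, stop and return the refinement of $B'$.
\item If $q=1$, return the refinement of $B$ when $X(B)>\gamma$, and $\emptyset$
otherwise.
\end{itemize}

\begin{thm}\label{thm:main}
Assume Model \eqref{eq:model} with $d=1$. The procedure $\mathcal P_n$ has level
$\alpha$ and uses $O(N)$ operations on every input. For every sequence of
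signals satisfying \eqref{eq:signal}, the following hold with constants $c,C$
that depend only on $d$.
\begin{enumerate}
\item[(a)] Uniformly in $\delta\ge0$,
\begin{equation}\label{eq:error}
P\big(D(\hat I,I^*)>\delta\big)\le C\exp\{-c\,\theta^2(\delta+1/h)\}+o(1).
\end{equation}
In particular, $\mathcal P_n$ is consistent with any precision
$1\gg\delta_n\gg1/\theta^2$.
\item[(b)] If $|I^*|\le N/\log N$, then with probability tending to one
$\mathcal P_n$ stops after at most
\[
CN\Big(\frac{\log L}{L}+\frac1h\Big)
\]
operations.
\end{enumerate}
\end{thm}

We compare this with the main theorem of \cite{Kou}. (1) The condition on $\mu$
is the same, and (a) needs no condition on $|I^*|$. (2) When
$|I^*|\ll n^{1-\kappa}$, any $\delta_n\gg1/\log n$ is allowed, in place of
$\delta_n\gg\sqrt{\log\log n/\log n}$. The precision improves further with the
signal strength, and recovery is exact when $\theta^2/h\to\infty$. (3) The time
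falls from $O(n\log n)$ to $O(n)$ in all cases, and to
$O(n\log\log n/\log n)$ when $\log n\le|I^*|\le n^{1-\kappa}$. (4) As in
\cite{Kou}, nothing about the signal has to be specified.

\begin{rem}
The first round of screening sees a squared signal strength of about
$\theta^2/q$. This is far too weak to identify the signal, but it places the
correct cell in the best fraction $e^{-\theta^2/(2q)}$ of its type. About $L^d$
types compete for further reading, so this fraction has to be below $L^{-d}$.
This explains the second term in \eqref{eq:frontier}. The test on
$\mathcal N(B')$ is what makes it safe to stop early: it prevents the procedure
from settling on a fragment of the signal.
\end{rem}

\section{Rectangular signal identification in several dimensions}
\label{sec:multi}

Now let $d$ be arbitrary, and let $I^*$ be a product of $d$ integer intervals.
From here on, $h$ is the length of its \emph{longest} side. The other sides may
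be as short as one.

A type is now a vector $k=(k_1,\dots,k_d)$, with $v_k=2^{k_1+\dots+k_d}$. Cells,
windows and the members of $\mathcal C(Q,g)$ are products of their univariate
versions. For screening, let
\[
S_r=\{x:\ r\text{ divides }x_1+\dots+x_d\},
\]
and let $i(k)$ be the first index at which $k_i$ is largest. For a candidate $B$
in a cell of type $k$, the rectangle $B_{(r)}$ is obtained by rounding only side
$i(k)$ inward to multiples of $r$. Then $|B_{(r)}\cap S_r|=|B_{(r)}|/r$. A type
is active if $2^{k_{i(k)}}\ge g(q-1)$ and $v_k\le N/q^2$.

For refinement, the core $K=\prod K_i$ is the product of the cores of the sides,
and $\hat\mu$ is the average over $K$. Side $i$ is estimated by
\eqref{eq:refine} with $K_i$ in place of $K$, and with $Y_s-\hat\mu/2$ replaced
by $V_i(s)-w_i\hat\mu/2$, where
\[
V_i(s)=\sum\{Y_x:\ x_i=s,\ x_j\in K_j\text{ for }j\ne i\},\qquad
w_i=|K|/|K_i|.
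\]
All other definitions are unchanged.

\begin{thm}\label{thm:multi}
All statements of Theorem \ref{thm:main} hold for every fixed $d\ge1$.
\end{thm}

The bound \eqref{eq:error} cannot be improved beyond its constants, even by a
procedure that reads everything and knows the shape and the height.

\begin{prop}\label{prop:precision}
Fix $\mu>0$, a shape with longest side $h\le n/2$, and $0\le\delta<1/4$. For
every estimator there is a rectangle $I^*$ of this shape such that
\[
P\big(D(\hat I,I^*)>\delta\big)\ge\bar\Phi\big(\sqrt{2\theta^2(\delta+1/h)}\big).
\]
\end{prop}

Hence, under \eqref{eq:signal} and for $h\le n/2$, precision $\delta_n\to0$ is
attainable uniformly over locations if and only if
$\theta^2(\delta_n+1/h)\to\infty$.

\section{Signal identification under a reading budget}\label{sec:budget}

An \emph{algorithm} reads entries one at a time and eventually outputs a set
$\hat I$. It may be randomized, and each choice may depend on all values read so
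far. Let $T$ be the number of distinct entries read. The running time is at
least $T$.

Given $\epsilon>0$, fix a power of two $g\ge4(d+3)$ such that
\begin{equation}\label{eq:g}
\big(1-(d+3)/g\big)^2(1+\epsilon)>1.
\end{equation}
The procedure $\mathcal P_{n,q}$ screens once, with period $q$ and resolution
$g$. It returns the refinement of the result $B$ if $B$ exists and
$X(B)>\gamma$, and it returns $\emptyset$ otherwise.

\begin{thm}\label{thm:budget}
Let $1\le q\le\sqrt n$. The procedure $\mathcal P_{n,q}$ has level $\alpha$. On
every input it uses $O(N/q)$ operations and reads at most
$(1+O(1/\log(eq)))N/q$ entries, with constants depending only on $d$ and $g$. It
satisfies \eqref{eq:error} whenever \eqref{eq:signal} holds and
\begin{equation}\label{eq:budget}
L\to\infty,\qquad q\le L^{O(1)},\qquad h\ge2gq,\qquad
\theta^2\ge(1+\epsilon)\,2dq\log L.
\end{equation}
\end{thm}

The next theorem shows that the constant $2d$ is sharp. It assumes nothing about
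the level of the algorithm or its computing time.

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item[(a)] Fix $\eta\in(0,1)$ and $A\ge1$. Let $\lambda\to\infty$ with
$\lambda\le(1-\eta)\log N$, and let $\sqrt\lambda\le\theta\le\lambda^A$. Let
$\mathcal S$ be the set of signals with $\mu\sqrt{|I^*|}=\theta$, with all sides
at least $n^{\eta/2}$, and with
\[
\lambda\le\log(N/|I^*|)\le(1+1/\log\lambda)\lambda.
\]
Put $T_n=2dN\log\lambda/\theta^2$. For every fixed $t>0$ and every sequence of
algorithms,
\[
\min_{\mathcal S}P\big(D(\hat I,I^*)\le1/2,\ T\le tT_n\big)\le t+o(1).
\]
\item[(b)] For all $\mu>0$, $1\le h\le n$, $T_0\ge0$ and every algorithm, some
rectangle $I^*$ of shape $h\times1\times\dots\times1$ satisfies
\[
P\big(D(\hat I,I^*)\le1/2,\ T\le T_0\big)\le2h(T_0+4)/N.
\]
\end{enumerate}
\end{thm}

If $\theta^2\le(1-\epsilon)2dq\log\lambda$, then $N/q\le(1-\epsilon)T_n$, and by
(a) no algorithm that reads $N/q$ entries is consistent on $\mathcal S$.
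Together with Theorem \ref{thm:budget}, this is the precise meaning of the
second term in \eqref{eq:frontier}. Part (a) with $\theta^2\sim2\lambda$, and
part (b), also show that neither term in Theorem \ref{thm:main}(b) can be
reduced in the worst case. For signals of polynomial size we obtain the exact
cost of identification at the detection boundary.

\begin{cor}\label{cor:exact}
Fix $\kappa,\epsilon\in(0,1)$ and $1\ll b_n\ll\sqrt{\log N}$. Consider all
signals that satisfy \eqref{eq:signal}, $h\ge\log N$ and
$|I^*|\le N^{1-\kappa}$, and put
\[
T^*=\frac d\kappa\cdot\frac{N\log\log N}{\log N}.
\]
There is a procedure of level $\alpha$ which, for large $n$, always reads at
most $(1+\epsilon)T^*$ entries, runs in time $O(T^*)$, and satisfies
\eqref{eq:error} uniformly over this class. Any algorithm that reads at most
$(1-\epsilon)T^*$ entries has $P(D(\hat I,I^*)>1/2)\ge\epsilon-o(1)$ at some
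signal of the class.
\end{cor}

\section{Extensions and Discussion}\label{sec:disc}

\subsection{Identification under sub-Gaussian noise}
The proofs of Theorems \ref{thm:main}, \ref{thm:multi} and \ref{thm:budget} use
only independence and the bound $Ee^{sZ_x}\le e^{s^2/2}$ for real $s$. These
theorems therefore hold for all such noise, with $\gamma$ taken from Lemma
\ref{lem:null}.

\subsection{Discussion}
The results are asymptotic. The constants in the procedure were chosen to keep
the proofs short, and we make no claim about speed at moderate sample sizes. The
exact constant in Corollary \ref{cor:exact} is attained with knowledge of
$\kappa$, whereas $\mathcal P_n$ is shown to be optimal up to a constant factor.
On pure noise $\mathcal P_n$ usually runs through all its stages, while
$\mathcal P_{n,q}$ respects its budget on every input. We have treated one
signal with known baseline and variance. The reading cost for a growing number
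of signals is left open.

\section*{Appendix}

\subsection*{A.1 Proofs for Sections \ref{sec:uni} and \ref{sec:multi}}

We work in general dimension. Define $\bZ(I)$ like $\bY(I)$, so that
\[
X(I)=\bZ(I)+\rho(I,I^*)\theta-\sqrt{2L(I)}.
\]
Note that $\sqrt{2D(I,J)}$ is the Euclidean distance between the normalized
indicators of $I$ and $J$. For rectangles, $\rho$ is the product of the
corresponding quantities for the sides. When proving a limit we freely pass to
subsequences.

A rectangle $J=\prod(u_i,u_i']$ with side lengths $m_i$ has a \emph{home type}
$k$, given by $2^{k_i}\le m_i<2^{k_i+1}$. Its \emph{home cell} $Q$ has indices
$j_i=\lfloor u_i/2^{k_i}\rfloor$, and $J\subset Q^+$. Let $J^g$ be the smallest
member of $\mathcal C(Q,g)$ containing $J$, obtained by rounding outward. Write
$\tilde J=J^{G_k}\in\Iapp$. Let $Q^*$ be the home cell of $I^*$, and write
$\tilde I$ for $\widetilde{I^*}$.

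\begin{lem}\label{lem:count}
\begin{enumerate}
\item[(a)] $\rho(J^g,B)\ge(1-d/g)\rho(J,B)$ for all rectangles $J,B$.
\item[(b)] $|\mathcal C(Q,g)|\le(3g)^{2d}$ and $M_k\le2^dN/v_k$. For $j\ge1$
there are $O(j^{d-1})$ types with $j\le L_k<j+1$.
\item[(c)] Let $B$ be a rectangle and $\Lambda\ge1$. The members $I$ of $\Iapp$
with $\rho(I,B)\ge1/\Lambda$ satisfy $|L(I)-L(B)|\le2\log\Lambda$, and all lie
in one rectangle of volume at most $(3\Lambda^2)^d|B|$. There are at most
$C(\Lambda L(B))^C$ of them, and they can be listed in that many operations.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Rounding lengthens each side by a factor of at most $1+2/g$ and does not
decrease the intersection with $B$. Moreover $(1+2/g)^{-d/2}\ge1-d/g$.

(b) Each coordinate offers at most $3g+1$ endpoints, and
$\lceil n/2^{k_i}\rceil\le2n/2^{k_i}$. If $r_i=\lfloor\log_2n\rfloor-k_i\ge0$,
then $L_k=(r_1+\dots+r_d)\log2+O(1)$, which gives the number of types.

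(c) We have $\rho(I,B)^2\le\min(|I|/|B|,|B|/|I|)$, and likewise for each pair of
sides. So each side of $I$ meets the corresponding side of $B$, and their
lengths differ by a factor of at most $\Lambda^2$. This proves the first two
claims. It leaves $O((1+\log\Lambda)^d)$ types, $O(\Lambda^{2d})$ cells of each
type, and $O((L(B)+\log\Lambda)^{2d})$ candidates in each cell.
\end{proof}

\begin{lem}\label{lem:null}
Let $\Xi_s=\max\{|\bZ(I)|-\sqrt{2L(I)}:I\in\Iapp,\ L(I)\ge s\}$. For $s\ge1$ and
$y\ge1$,
\[
P(\Xi_s>y)\le Ce^{-y^2/2}\sum_{j\ge\lfloor s\rfloor}j^{3d-1}e^{-\sqrt{2j}}.
\]
In particular, $\Xi_1=O_p(1)$, and $P(\Xi_s>1)\to0$ as $s\to\infty$.
\end{lem}

\begin{proof}
A candidate from a cell of type $k$ has volume between $v_k$ and $3^dv_k$. By
Lemma \ref{lem:count}(b), there are $O(j^{3d-1}e^j)$ candidates with
$j\le L(I)<j+1$. Each contributes at most $2\exp\{-(\sqrt{2j}+y)^2/2\}$ to the
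union bound.
\end{proof}

The next lemma describes the maxima of $X$. The split into near and far
rectangles in part (a) follows \cite{Kou}. Part (b) shows that a significant
local maximum is already close to the signal.

\begin{lem}\label{lem:landscape}
Under \eqref{eq:signal}, the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] $X(\tilde I)>\gamma$, and every $I\in\Iapp$ with
$X(I)\ge X(\tilde I)$ has $D(I,I^*)\le1/20$.
\item[(b)] If $B\in\Iapp$ maximizes $X$ on $\mathcal N(B)$, with $X(B)>\gamma$
and $L(B)\ge\log\log N$, then $X(B)\ge X(\tilde I)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Put $b=\theta-\sqrt{2L}\to\infty$. The home type of $I^*$ has $L_k\ge L$, so
$\rho(\tilde I,I^*)\ge1-1/(80L)$. Since also $L(\tilde I)\le L$,
\begin{equation}\label{eq:tilde}
X(\tilde I)\ge\bZ(\tilde I)+0.98\,b-1,
\end{equation}
which tends to infinity in probability. The following bounds are uniform over
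$I\in\Iapp$ with $\rho(I,I^*)<0.95$.

Suppose first that $\theta\ge100\sqrt{2L}$. Then
$X(\tilde I)\ge0.97\,\theta-O_p(1)$, while $X(I)\le0.95\,\theta+\Xi_1$.

Suppose next that $\theta<100\sqrt{2L}$, so that $L\to\infty$. If
$\rho(I,I^*)<1/L$, then $X(I)\le\Xi_1+\theta/L=O_p(1)$. By Lemma
\ref{lem:count}(c), the remaining rectangles form a deterministic family of size
$L^{O(1)}$ on which $\sqrt{2L(I)}=\sqrt{2L}+o(1)$. On this family
\[
X(I)\le O_p(\sqrt{\log L})+0.95\,\theta-\sqrt{2L}
=0.95\,b-0.05\sqrt{2L}+O_p(\sqrt{\log L}).
\]
In each case \eqref{eq:tilde} exceeds the bound with probability tending to one.

(b) Work on the event $\Xi_s\le1$, where $s=\frac12\log\log N$. Let $B$ be as
stated, and put $\lambda=L(B)$ and $\rho_0=\rho(B,I^*)$. For large $n$, all
$I\in\mathcal N(B)$ have $\lambda/2\le L(I)\le2\lambda$. From
$2\le\gamma<X(B)\le1+\rho_0\theta$ we get $\rho_0\theta\ge1$. If
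$\rho_0\ge1/(2\lambda)$, then $\tilde I\in\mathcal N(B)$ by Lemma
\ref{lem:count}(a), and we are done.

Suppose that $\rho_0<1/(2\lambda)$. Shrink $B$ to the nonempty rectangle
$B\cap I^*$, and then enlarge this to $I^*$, moving one face by one unit at each
step. Every rectangle $J$ on this path satisfies either
$B\cap I^*\subset J\subset B$ or $B\cap I^*\subset J\subset I^*$. In both cases
direct substitution gives
\[
\rho(J,B)\,\rho(J,I^*)=\rho_0 .
\]
A step changes $|J|$ by a factor of at most $2$, and hence $\rho(J,B)$ by a
factor of at most $\sqrt2$. As $\rho(J,B)$ goes from $1$ to $\rho_0$, some $J$
has $1/(2\lambda)\le\rho(J,B)\le1/\lambda$. By Lemma \ref{lem:count}(a),
$\tilde J\in\mathcal N(B)$ and $\rho(\tilde J,I^*)\ge\lambda\rho_0/2$. Since
$\rho_0\theta\ge1$ and $\lambda\ge\log\log N$, for large $n$ we obtain
\[
X(\tilde J)\ge\tfrac12\lambda\rho_0\theta-4\sqrt\lambda-1>1+\rho_0\theta\ge X(B).
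\]
This contradicts the choice of $B$.
\end{proof}

\begin{lem}\label{lem:cost}
On every input, screening with period $q$ uses $O(N/q)$ operations and reads at
most $(1+O(1/\omega))N/q$ entries. Refining its result $B$ takes
$O(N/(q\omega))$ operations. So does maximizing $X$ on $\mathcal N(B)$ and
$\mathcal N(B')$ and refining $B'$, for any $B'\in\mathcal N(B)$.
\end{lem}

\begin{proof}
An active type has $L_k\ge1+2\log q$ and $2^{k_{i(k)}}\ge q$. Summing geometric
series and using Lemma \ref{lem:count}(b), we get for each fixed $C\ge0$
\begin{equation}\label{eq:sums}
\sum_{k\text{ active}}M_k=O\Big(\frac Nq\Big),\qquad
\sum_{k\text{ active}}v_kL_k^C=O\Big(\frac{N\omega^{C+d-1}}{q^2}\Big)
=O\Big(\frac N{q\omega^2}\Big).
\end{equation}
The same lemma gives $\sum_kL_k^{-d}\log^{-2}(eL_k)=O(1)$ and
$\sum_kL_k^{-d-1}=O(1)$.

Round 1 reads only $S_q$, and $|S_q|\le(1+q/n)N/q$ with $q/n\le1/q\le1/\omega$.
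On each line in direction $i$, each block $((j-1)q,jq]\subset(0,n]$ contains
exactly one point of $S_q$. For each $i$, store these values in an array indexed
by $j$ and the other $d-1$ coordinates, and form its $d$-dimensional cumulative
sums. This takes $O(N/q)$ operations, after which each score takes $O(1)$.
Selecting the best cells takes linear time \cite{BFPRT}. By \eqref{eq:sums}, the
round costs $O(N/q)$.

In round 2, direct summation gives one score in $O(v_k/q_2)=O(\omega v_k/q)$
operations. The total is
\[
\sum_{k\text{ active}}(\pi_{1,k}M_k+5^d+1)\,O(\omega v_k/q)=O(N/(q\omega)).
\]
In round 3, cumulative sums within the window handle one cell in
$O(v_k+L_k^{2d})$ operations. The total is
\[
\sum_{k\text{ active}}(\pi_{2,k}M_k+5^d+1)\,O(v_kL_k^{2d})=O(N/(q\omega)).
\]
These two bounds also cover the entries read in rounds 2 and 3.

Refining a rectangle costs a constant times its volume. If $B$ comes from type
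$k$, Lemma \ref{lem:count}(c) gives $|B'|=O(L_k^2v_k)$ and $L(B')=O(L_k)$. With
local cumulative sums, all the remaining steps then cost $O(v_kL_k^C)$, and
\eqref{eq:sums} applies.
\end{proof}

\begin{lem}\label{lem:survive}
Assume \eqref{eq:signal}. Suppose either that $q=1$, or that \eqref{eq:g} and
\eqref{eq:budget} hold. With probability tending to one, $Q^*$ reaches round 3,
and so screening returns a rectangle $B$ with $X(B)\ge X(\tilde I)$.
\end{lem}

\begin{proof}
Let $k$ be the home type of $I^*$, so that $L_k=L+O(1)$. This type is active.
For $q=1$ all types are. Otherwise $2^{k_{i(k)}}>h/2\ge gq$, and
$v_k\le|I^*|=Ne^{1-L}\le N/q^2$ for large $n$.

Fix $\ell\in\{1,2\}$, and put $r=q_\ell$ and $B=(I^*)^g$. Inward rounding removes
at most $2(r-1)$ points from side $i(k)$ of $I^*$, which is at most a fraction
$2/g$ of it. So $B_{(r)}\cap S_r$ has at most $|B|/r$ points, of which at least
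$(1-2/g)|I^*|/r$ lie in $I^*$. Therefore
\[
E\,\bY(B_{(r)}\cap S_r)\ge\Big(1-\frac2g\Big)\rho(B,I^*)\frac\theta{\sqrt r}
\ge\Big(1-\frac{d+2}g\Big)\frac\theta{\sqrt r}.
\]
Put $t_\ell=(1-(d+3)/g)\theta/\sqrt r$. Since $\theta^2/q\to\infty$, the
$r$-score of $Q^*$ exceeds $t_\ell$ with probability tending to one.

At most $5^d$ windows of type $k$ meet $I^*$. If $Q^*$ has score above $t_\ell$
and is discarded in round $\ell$, then at least $\pi_{\ell,k}M_k$ cells whose
windows miss $I^*$ have $r$-score above $t_\ell$. We count these among all cells
of type $k$, so no conditioning on the earlier round is needed. By Markov's
inequality, this event has probability at most
\begin{equation}\label{eq:markov}
(3g)^{2d}e^{-t_\ell^2/2}/\pi_{\ell,k}.
\end{equation}

If $q$ is bounded, then $t_\ell^2\ge c\theta^2$ and
$\log(1/\pi_{\ell,k})=O(\log\theta)$, so \eqref{eq:markov} tends to zero. Now
let $q\to\infty$. For round 1, we have $\log(1/\pi_{1,k})=(d+o(1))\log L$,
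whereas
\[
t_1^2/2\ge(1-(d+3)/g)^2(1+\epsilon)\,d\log L ,
\]
and \eqref{eq:g} applies. For round 2, we have $\log(1/\pi_{2,k})=O(\log L)$,
whereas $q_2\le2q/\omega$ gives $t_2^2\ge c\,\omega\log L$ with
$\omega\to\infty$. In both rounds \eqref{eq:markov} tends to zero.
\end{proof}

\begin{lem}\label{lem:refine}
Let $\theta\to\infty$. The probability that some rectangle $B$ with
$D(B,I^*)\le1/20$ has a refinement $\hat I$ with $D(\hat I,I^*)>\delta$ is at
most the right side of \eqref{eq:error}.
\end{lem}

\begin{proof}
Let $B_i$ and $I_i$ be the sides of $B$ and $I^*$, and put $m_i=|I_i|$. We have
\[
|B_i\cap I_i|\ge\rho(B_i,I_i)^2\max(|B_i|,m_i)\ge0.9\max(|B_i|,m_i).
\]
So the trimmed side lies in $I_i$ and has length at least $0.72\,m_i$. Every
integer interval contains a dyadic interval of more than a quarter of its
length. Hence $K_i\subset I_i$ and $|K_i|>m_i/6$. There are at most $15^d$ such
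cores, and the refinement depends on $B$ only through its core. By a union bound
it suffices to treat one deterministic core. The true endpoints lie in its
search ranges.

We have $P(|\hat\mu-\mu|>\mu/2)\le2\exp\{-\theta^2/(8\cdot6^d)\}=o(1)$. Suppose
that $|\hat\mu-\mu|\le\mu/2$ and that the estimate of a given endpoint of $I_i$
is wrong by $r\ge1$. Compare the criterion at the estimate with its value at the
true endpoint. If the estimate is too far out, the noise in the $r$ variables
$V_i(s)$ between the two sums to at least $rw_i\mu/4$. If it is too far in, that
noise sums to at most $-rw_i\mu/4$. In either direction these sums, with the
appropriate sign, form a random walk $W_r$ with $N(0,w_i)$ steps. The maximal
inequality for the martingale $\exp(\mu W_r/4-rw_i\mu^2/32)$ gives
\begin{equation}\label{eq:walk}
P(W_r\ge rw_i\mu/4\text{ for some }r\ge r_0)\le e^{-r_0w_i\mu^2/32}
\le\exp\Big\{-\frac{r_0\theta^2}{32\cdot6^dm_i}\Big\}.
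\end{equation}

If $e_i$ is the sum of the two endpoint errors on side $i$, then
$\rho(\hat I_i,I_i)\ge|\hat I_i\cap I_i|/|\hat I_i\cup I_i|\ge1-e_i/m_i$. Thus
$D(\hat I,I^*)\le\sum_ie_i/m_i$. If $D(\hat I,I^*)>\delta$, some endpoint error
$r$ satisfies both $r/m_i>\delta/(2d)$ and $r/m_i\ge1/h$. Apply \eqref{eq:walk}
with $r_0=m_i(\delta+1/h)/(4d)$ to each endpoint and each direction.
\end{proof}

\subsubsection*{Proof of Theorems \ref{thm:main} and \ref{thm:multi}:}
\begin{proof}
The output is nonempty only if $X>\gamma$ somewhere on $\Iapp$, which gives the
level. By Lemma \ref{lem:cost}, the stages with period at least $q$ together
cost $O(N/q)$. Taking $q=1$ gives the bound for every input.

(a) Work on the events of Lemma \ref{lem:landscape} and of Lemma
\ref{lem:survive} with $q=1$. If the procedure stops at a stage $q\ge2$, then
$X(B')\ge X(\tilde I)$ by Lemma \ref{lem:landscape}(b). If it reaches $q=1$,
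then $X(B)\ge X(\tilde I)>\gamma$. In both cases it refines a rectangle at
distance at most $1/20$ from $I^*$, and Lemma \ref{lem:refine} gives
\eqref{eq:error}.

(b) Here $L\ge1+\log\log N$. Put $q_*=\min\{h/(2g),\,L/(2d\log L)\}$. If
$q_*<2$, the claim follows from the bound $O(N)$. Otherwise let $q$ be the
largest power of two not exceeding $q_*$. For large $n$ it is one of the stages.
Since $\theta^2\ge2L\ge4dq\log L$, conditions \eqref{eq:g} and \eqref{eq:budget}
hold with $\epsilon=1$. So, with probability tending to one, screening with
period $q$ returns $B$ with $X(B)\ge X(\tilde I)$, and Lemma
\ref{lem:landscape}(a) holds.

On this event, $B$ and every global maximizer of $X$ on $\Iapp$ are within
$1/20$ of $I^*$. They are therefore within $1/5$ of each other, so
$\mathcal N(B)$ contains the global maximizers and $B'$ is one of them. It
maximizes $X$ on $\mathcal N(B')$, and it satisfies $X(B')>\gamma$ and
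$L(B')\ge L-1\ge\log\log N$. The procedure thus stops no later than stage $q$,
after $O(N/q_*)$ operations.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:precision}:}
\begin{proof}
Take two rectangles $I_0,I_1$ of the given shape that differ by a shift of
$r=\lfloor4\delta h\rfloor+1\le h$ along a longest side. Then
$D(I_0,I_1)=r/h>4\delta$, so no set is within $\delta$ of both. The two mean
vectors are at Euclidean distance $\sqrt{2\theta^2r/h}$. Every test between them
has an error probability of at least $\bar\Phi(\sqrt{\theta^2r/(2h)})$, and
$r/(2h)\le2(\delta+1/h)$.
\end{proof}

\subsection*{A.2 Proofs for Section \ref{sec:budget}}

\subsubsection*{Proof of Theorem \ref{thm:budget}:}
\begin{proof}
The level follows from the choice of $\gamma$, and the costs from Lemma
\ref{lem:cost}. By Lemmas \ref{lem:survive} and \ref{lem:landscape}(a), with
probability tending to one $X(B)>\gamma$ and $D(B,I^*)\le1/20$. Now apply Lemma
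\ref{lem:refine}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:lower}:}
\begin{proof}
Truncation of likelihood ratios is a standard device \cite{IS}. The additional
difficulty is that one entry belongs to rectangles of many shapes, so an
algorithm could hope to serve many plausible rectangles with few reads. Step 3
rules this out.

Let the algorithm continue after it halts, reading the remaining entries in a
fixed order. It then visits all sites in an order $x_1,\dots,x_N$. Let
$\mathcal F_j$ be generated by its internal randomness and the first $j$ values
read, so that $x_j$ is $\mathcal F_{j-1}$-measurable. Conditionally on
$\mathcal F_{j-1}$, the value $Y_{x_j}$ is normal with variance one and mean
$\mu\mathbf 1_{I^*}(x_j)$. For an integer $0\le T_0\le N$ define
\[
R=\{x_1,\dots,x_{T_0}\},\qquad
\mathcal A_B=\{D(\hat I,B)\le1/2,\ T\le T_0\}\in\mathcal F_{T_0}.
\]
For any family of disjoint rectangles $B$ we have $\sum_B\rho(\hat I,B)^2\le1$.
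Hence
\begin{equation}\label{eq:four}
\sum_BP_0(\mathcal A_B)\le4 .
\end{equation}

(b) We may assume that $T_0\le N$ is an integer. Take at least $N/(2h)$ disjoint
rectangles of the given shape, and let $P_B$ be the law with support $B$. Until
the algorithm reads a site of $B$, it behaves as under $P_0$. Therefore
$P_B(\mathcal A_B)\le P_0(R\cap B\ne\emptyset)+P_0(\mathcal A_B)$. The sum over
$B$ is at most $T_0+4$, which proves (b).

(a) Take $T_0=\lfloor tT_n\rfloor$, which is $o(N)$, and fix $\epsilon\in(0,1)$.

\emph{Step 1: nearly orthogonal shapes.}
Put $\Delta=4(d+A)\log\lambda$ and consider the shapes with sides
\[
m_i=\lfloor n\,e^{-\lambda/d-j_i\Delta}\rfloor,\qquad
0\le j_i<\Big\lfloor\frac\lambda{2d\Delta\log\lambda}\Big\rfloor .
\]
Their number $J$ satisfies $J=\lambda^{d-o(1)}$ and $J\le\lambda^d$. For each
shape, take $\prod_i\lfloor n/m_i\rfloor$ disjoint translates and call them
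\emph{tiles}. The tiles of one shape cover at least a fraction
$1-de^{-\lambda/d}$ of the array. Give a tile $B$ the height
$\mu_B=\theta/\sqrt{|B|}$, and let $P_B$ be the resulting law. For large $n$ all
these signals belong to $\mathcal S$. Two different shapes differ in some side
by a factor of at least $e^\Delta/2$. So tiles $B,B'$ of different shapes
satisfy
\begin{equation}\label{eq:orth}
\mu_B\mu_{B'}|B\cap B'|=\theta^2\rho(B,B')\le\sqrt2\,\theta^2e^{-\Delta/2}
\le2/J^2 .
\end{equation}

\emph{Step 2: stopped likelihood ratios.}
Put
\[
p=(1-\epsilon)\frac{2d\log\lambda}{\theta^2},\qquad
H=\lambda^{(1-\epsilon/2)d}.
\]
Let $\tau_B$ be the time at which $\lceil p|B|\rceil$ sites of $B$ have been
read. The weights $f_B(j)=\mu_B\mathbf 1\{x_j\in B,\ j\le\tau_B\}$ are
predictable. Since $\theta^2/|B|\to0$,
\[
\sigma_B^2:=\sum_jf_B(j)^2=\mu_B^2\lceil p|B|\rceil
=2(1-\epsilon)d\log\lambda+o(1).
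\]
The density of $P_B$ with respect to $P_0$ on $\mathcal F_{\tau_B}$ is
\[
\mathcal L_B=\exp\Big\{\sum_jf_B(j)Y_{x_j}-\sigma_B^2/2\Big\}.
\]
Under $P_B$, $\log\mathcal L_B$ is $N(\sigma_B^2/2,\sigma_B^2)$, so
$P_B(\mathcal L_B>H)\to0$ uniformly in $B$. Let
$U_B=\mathcal L_B\mathbf 1\{\mathcal L_B\le H\}$. The events $\{\tau_B\le T_0\}$
and $\mathcal A_B\cap\{\tau_B>T_0\}$ belong to $\mathcal F_{\tau_B}$, and on the
first of them $|R\cap B|\ge p|B|$. Changing measure on both, we get
\[
P_B(\mathcal A_B)\le o(1)+E_0\Big[U_B\frac{|R\cap B|}{p|B|}\Big]
+HP_0(\mathcal A_B).
\]
Sum over all tiles with the weights $|B|/(JN)$, whose total is $1-o(1)$. By
\eqref{eq:four} and $|B|\le Ne^{-\lambda}$, the last terms contribute at most
$4He^{-\lambda}=o(1)$. With $F(x)=J^{-1}\sum_{B\ni x}U_B$ we obtain
\begin{equation}\label{eq:avg}
(1-o(1))\min_BP_B(\mathcal A_B)\le\frac1{pN}E_0\sum_{x\in R}F(x)+o(1).
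\end{equation}

\emph{Step 3: almost no site is more useful than average.}
Fix $x$. It lies in at most one tile of each shape. Let $\mathcal B$ be any set
of tiles containing $x$, and put $f=\sum_{B\in\mathcal B}f_B$. Then
\[
\prod_{B\in\mathcal B}\mathcal L_B
=\exp\Big\{\sum_j\big(f(j)Y_{x_j}-f(j)^2/2\big)\Big\}
\exp\Big\{\sum_{\{B,B'\}\subset\mathcal B}\ \sum_jf_B(j)f_{B'}(j)\Big\},
\]
where the outer sum in the last factor is over unordered pairs of distinct
tiles. The first factor has mean one under $P_0$, because $f$ is predictable.
Each site is read only once, so
$\sum_jf_B(j)f_{B'}(j)\le\mu_B\mu_{B'}|B\cap B'|$. By \eqref{eq:orth}, the
second factor is at most $e$. Hence
$E_0\prod_{B\in\mathcal B}\mathcal L_B\le e$, whatever the algorithm does.

Now use $(1+\epsilon)^y\le1+\epsilon y$ for $0\le y\le1$, and expand the
product:
\[
E_0(1+\epsilon)^{JF(x)/H}\le E_0\prod_{B\ni x}\Big(1+\frac\epsilon H
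\mathcal L_B\Big)\le e\Big(1+\frac\epsilon H\Big)^J\le e^{1+\epsilon J/H}.
\]
Markov's inequality and
$(1+\epsilon)\log(1+\epsilon)-\epsilon\ge\epsilon^2/3$ give
\[
P_0(F(x)>1+\epsilon)\le\exp\{1-\epsilon^2J/(3H)\}.
\]

\emph{Step 4: conclusion.}
Since $F\le H$ and $|R|=T_0$,
\[
\frac1{pN}E_0\sum_{x\in R}F(x)\le\frac{(1+\epsilon)T_0}{pN}
+\frac Hp\exp\{1-\epsilon^2J/(3H)\}.
\]
The first term is at most $t(1+\epsilon)/(1-\epsilon)$. The second tends to
zero, because $H/p=\lambda^{O(1)}$ and $J/H=\lambda^{\epsilon d/2-o(1)}$.
Substitute this in \eqref{eq:avg}, let $n\to\infty$, and then let
$\epsilon\to0$.
\end{proof}

\subsubsection*{Proof of Corollary \ref{cor:exact}:}
\begin{proof}
Apply Theorem \ref{thm:budget} with $\epsilon/2$ in place of $\epsilon$ and with
\[
q=\Big\lfloor\frac{\kappa\log N}{(1+\epsilon/2)\,d\log\log N}\Big\rfloor .
\]
Every signal in the class has $L\ge\kappa\log N$. For large $n$ this gives
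$L/\log L\ge\kappa\log N/\log\log N$, and hence
$\theta^2\ge2L\ge(1+\epsilon/2)2dq\log L$. Also $q\le L$ and
$h\ge\log N\ge2gq$. The theorem applies along every sequence of signals in the
class, and therefore uniformly. The number of entries read is at most
$(1+\epsilon/2+o(1))T^*$.

For the converse, use Theorem \ref{thm:lower}(a) with $\eta=1-\kappa$,
$\lambda=\kappa\log N$ and
\[
\theta=\sqrt{2+2\lambda(1+1/\log\lambda)}+b_n .
\]
For large $n$ the set $\mathcal S$ is contained in the class, and
$T_n\sim T^*$. Apply the theorem with any $t>1-\epsilon$, and let $t$ decrease
to $1-\epsilon$.
\end{proof}

\end{document}
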